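\documentclass[pmlr]{jmlr}

\newtheorem{customtheorem}{Theorem}
\newtheorem{customdefinition}{Definition}
\newtheorem{customcorollary}{Corollary}
\newtheorem{customlemma}{Lemma}

\title[PAC Learning PDFA from Switching Streams]{PAC learning PDFA from switching data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Baumgartner and Verwer (2026) give a PAC guarantee for learning a distinguishable probabilistic deterministic finite automaton (PDFA) from a stream in which every string comes from the target. We remove this assumption. Our stream switches among $c$ unknown sources at unknown times. The target may supply only a small share of the strings, and the other sources may be arbitrary distributions. We require only that the mean run length of each source be bounded away from two from above, so runs of three strings suffice. After one pass with polynomial memory, our learner returns a list of automata, one of which is $\epsilon$-close to the target in $L_1$. With $\tilde{\mathcal O}(c/\epsilon^2)$ further strings from the target it returns a single such automaton. Neither this number nor the size of the list depends on the number of states or on the alphabet. Both procedures run in polynomial time for fixed $c$. A variant is polynomial in $c$ as well, and its number of further strings is still independent of the states and the alphabet. We also show that the run-length threshold two is sharp, that the list must be exponential in $c$, and that $\Omega(c/\epsilon^2)$ further strings are necessary.
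\end{abstract}
\begin{keywords}
Automata learning, State merging, Switching streams, PAC learning
\end{keywords}

\section{Introduction}\label{sec:intro}

Logs of software systems and networks are natural inputs for state machine learning, and they usually arrive as streams. The main theorem of \citet[Theorem~10]{bv} states that a $\mu$-distinguishable PDFA can be PAC-learned in $L_1$ from a stream, given bounds on its number of states $n$, its expected string length $L$, and $\mu$. The theorem assumes that the distribution of the stream never changes. \citet{balle2014} allow changes and learn a new model when one is needed. Relearning, however, requires the stream to stay fixed for as long as it takes to learn a whole automaton. Neither result covers a log in which several processes take turns to write a few traces each.

In this paper we show that PDFA remain learnable from such a log. Suppose that there are at most $c$ sources, that each has mean run length at least $2/(1-\kappa)$ for some $\kappa\in(0,1)$, and that the target supplies a share of at least $w$. The sources need not be separated from each other, and only the target has to be an automaton. Write
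\begin{equation}\label{eq:Z}
Z=\frac{2cL}{\epsilon\mu\kappa w}.
\end{equation}
From one pass over a polynomially long stream we compute a list of $Z^{\mathcal O(c)}$ automata that contains an $\epsilon$-accurate one. A further $\mathcal O((c\log Z+\log(1/\delta))/\epsilon^2)$ strings from the target suffice to choose a single hypothesis with confidence $1-\delta$ (Theorem~\ref{thm:main}). With more such strings, their number still independent of $n$ and of the alphabet $\Sigma$, the run-time becomes polynomial in all parameters (Theorem~\ref{thm:efficient}). The learnability statement of Baumgartner and Verwer is the case $c=w=1$. For a stream that moves among recurring PDFA, we obtain a cost per switch that does not grow with the size of the automata (Corollary~\ref{cor:track}). Theorem~\ref{thm:lower} shows that these conclusions fail at mean run length two, and that the dependence on $c$ in Theorem~\ref{thm:main} is nearly optimal.

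The difficulty is that state merging has to decide transitions of probability about $\epsilon/(n|\Sigma|)$. A short run of the target will not even contain such a transition, and in the stream as a whole the other sources can distort its statistics completely. We therefore attach an error bar to every statistic and merge only when the error bars justify it. If merging gets stuck, we combine the uncertain statistics into one bounded function, ask for a coarse value of its mean under the target, undo the merges and start again. Correlations between consecutive strings carry each coarse answer over to the rare transitions. A dimension argument shows that fewer than $3c$ answers suffice, so they can be enumerated.

\section{Related Work}\label{sec:related}

General PDFA are as hard to learn as noisy parities \citep{kearns1994}. Under a distinguishability assumption, state merging has PAC guarantees for acyclic automata \citep{ron}, for general automata in Kullback--Leibler divergence \citep{clark}, and in variation distance \citep{palmer}. \citet{balle2012,balle2014} give streaming versions based on frequent prefixes, and \citet{bv} use Count-Min-Sketches and undo merges between batches. Our merge routine follows this line of work. To our knowledge, every earlier PAC guarantee for PDFA from streams needs a stationary stretch whose length grows with $n|\Sigma|$.

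The closest ideas come from mixture learning. \citet{rabani} and \citet{li} learn mixtures of distributions on a finite domain from groups of draws that share a component, and use pairs of draws to estimate the span of the components. Their sample sizes grow with the domain, which for strings is exponential in the length. \citet{kong} estimate a subspace from many small regression tasks, so that a new task needs few examples. \citet{kausik} develop this approach for separated mixtures of Markov chains with observed states. We borrow the principle that pairs reveal a low-dimensional span. In these works the group boundaries are given. Here they are unknown, and the statistics to be estimated depend on a state graph that is also unknown. Moments of consecutive observations are likewise central to spectral learning of hidden Markov models \citep{hsu}, which assumes Markovian switching and a rank condition on the emissions. We assume neither.

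We also use several standard tools: reservoir sampling \citep{vitter}, regression with error bars \citep{strehl}, the determinant argument from linear bandits \citep{dani}, and minimum distance selection \citep{devroye}. The coarse questions that our learner asks are statistical queries in the sense of \citet{kearns1998}.

\section{Background}\label{sec:background}

Let $\Sigma$ be a finite nonempty alphabet, $\xi\notin\Sigma$ the final symbol, and $\Gamma=\Sigma\cup\{\xi\}$. A \emph{string} is an element of $\Sigma^*\xi$, and its length includes $\xi$. A \emph{word} is a prefix of a string, and $\zeta$ is the empty word. A PDFA has states $Q$, a start state $q_0$, transitions $\tau:Q\times\Sigma\to Q$, and a distribution $\lambda(q,\cdot)$ on $\Gamma$ for every state. It emits symbols and follows $\tau$ until it emits $\xi$. We write $D_q[x]$ for the probability that a string generated from $q$ begins with the word $x$. We identify a PDFA with the distribution generated from its start state. For a distribution $P$ and a bounded function $f$ on strings, $P(f)$ is the mean of $f$ under $P$.

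\begin{customdefinition}[Admissible target]
A PDFA is \emph{admissible} if it has at most $n$ states, the expected length generated from each state is at most $L$, and $\max_x|D_q[x]-D_{q'}[x]|\ge\mu$ for all states $q\ne q'$. Here $L\ge1$ and $0<\mu\le1$.
\end{customdefinition}

\begin{customdefinition}[Switching stream]
Let $P_1,\dots,P_c$ be arbitrary distributions on strings, called \emph{sources}, and let $s_1,\dots,s_T\in\{1,\dots,c\}$ be an arbitrary fixed \emph{schedule}. The stream consists of independent strings $\sigma_t\sim P_{s_t}$. Let $T_s$ be the number of times at which source $s$ is used. Its \emph{share} is $T_s/T$. A \emph{run} is a maximal interval on which the schedule is constant. The stream is \emph{$(c,\kappa)$-persistent} if every source $s$ has at most $(1-\kappa)T_s/2$ runs.
\end{customdefinition}

Persistence constrains only averages, so runs of length one are allowed. Mean run length three corresponds to $\kappa=1/3$. The learner knows $\Sigma,n,L,\mu,c$, numbers $\kappa,\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, and a lower bound $w>0$ on the share of the target. It sees neither the schedule nor the switching times.

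Several sources may be admissible, so the stream alone does not say which of them is wanted. The learner therefore either returns a list or is given a \emph{probe}: $\ell$ further independent strings from the target, for example the start of its next run. Run-times count arithmetic operations at unit cost.

\section{Methodology}\label{sec:method}

The learner has two parts. The merge heuristic builds an automaton from estimates with error bars, or reports which error bars are too wide. The streaming part supplies these estimates and narrows the error bars. Throughout we use
\begin{equation}\label{eq:constants}
k=|\Gamma|,\quad J=nk,\quad h=\Bigl\lceil\frac{8L}{\epsilon}\Bigr\rceil,\quad
h'=\Bigl\lceil\frac{16L}{\mu}\Bigr\rceil,\quad
\gamma=\min\Bigl\{\frac{\epsilon\mu}{400},\frac{\epsilon}{8h}\Bigr\}.
\end{equation}

\subsection{Merge heuristic}

\subsubsection{Statistics and error bars}

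A \emph{graph} $G$ has states $1,\dots,n'$ with $n'\le n$, root $1$, and a partial transition function on $\Sigma$. We read a string in $G$ starting at the root. Reading stops after $\xi$, after a symbol whose transition is undefined, or after $h$ symbols, whichever comes first. An \emph{entry} $e$ of $G$ is either the root or an undefined transition $(u,a)$. The \emph{statistics} of $G$ are the following functions of a string $\sigma$, where $x$ is a word of length at most $h'+1$.
\begin{itemize}
\item For the root $e$, $f_{e,x}$ indicates that $\sigma$ begins with $x$.
\item For $e=(u,a)$, $f_{e,x}$ indicates that reading stops on symbol $a$ in state $u$ and that the rest of $\sigma$ begins with $x$.
\item For a state $u$ and $a\in\Gamma$, the function $N_{u,a}/h$, where $N_{u,a}$ counts how often $a$ is read in $u$.
\end{itemize}
Statistics take values in $[0,1]$ and depend only on the first $\Lambda=h+h'+1$ symbols.

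An \emph{estimator} assigns to each statistic $f$ a value $p(f)$ and an error bar $r(f)>0$. It is \emph{valid} for a target $A$ if $|p(f)-A(f)|\le r(f)$ for all statistics $f$. An \emph{obstruction} is a family of at most $J$ statistics $f_i$ of one graph such that
\begin{equation}\label{eq:obstruction}
\sum_i f_i(\sigma)\le1\ \text{ for every string }\sigma,\qquad\text{and}\qquad\sum_i r(f_i)\ge\gamma .
\end{equation}

\subsubsection{Signatures and merges}

The \emph{signature} $S$ of an entry $e$ records the frequent words that follow it. Set $p_0=p(f_{e,\zeta})$, keep the word $\zeta$, and put $S(\zeta)=1$. For each kept word $x$ not ending in $\xi$ and each $a\in\Gamma$, evaluate $f_{e,xa}$. If $p(f_{e,xa})/p_0\ge\mu/8$, keep $xa$ and let $S(xa)$ be this ratio. Put $S=0$ on all words that are not kept.

The computation is interrupted as soon as it evaluates a statistic $f$, including $f_{e,\zeta}$ itself, with $r(f)>\mu p_0/40$. We then call $e$ \emph{blocked} and $f$ its \emph{witness}. In particular, we never divide by $p_0$ unless it is positive.

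\paragraph{Algorithm 1 (Merge routine).}
\begin{enumerate}
\item Start with the root and no transitions. If the root is blocked, return its witness. Otherwise store its signature.
\item While some undefined transition is not blocked, take the first such transition and its signature $S$. If a state has a stored signature within $\mu/2$ of $S$ in the supremum norm, direct the transition to the first such state. Otherwise direct it to a new state with stored signature $S$.
\item If the error bars of the witnesses of the remaining undefined transitions sum to at least $\gamma$, return these witnesses.
\item If $\sum_{u,a}r(N_{u,a}/h)\ge\gamma$, return the statistics $N_{u,a}/h$.
\item Let $\hat N_{u,a}=\max\{0,h\,p(N_{u,a}/h)\}$. Normalize $\hat N_{u,\cdot}$ to a distribution $\hat\lambda_u$, taken uniform if the vector is zero. Direct undefined transitions to the root. Return the PDFA $H$ that in state $u$ emits $\xi$ with probability $\gamma$ and otherwise draws from $\hat\lambda_u$.
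\end{enumerate}
The routine aborts if it would create more than $n$ states or keep more than $h'$ nonempty words in a signature. Hence it evaluates $\mathcal O(J^2kh')$ statistics, whether or not the estimator is valid.

\subsection{Streaming}

The second part has a number of rounds $R$ and a regularization parameter $\nu$. Put
\begin{equation}\label{eq:parameters}
\rho=\frac1{\sqrt{\kappa w}},\quad K=\rho\sqrt R,\quad \omega=\frac{\gamma}{4cK},\quad
\Delta=\frac{\omega^2}{16cJ},\quad \beta=\rho\nu,\quad \theta=\frac{\Delta\nu^4}{400R^2}.
\end{equation}
We use two settings:
\[
\text{(I)}\quad R=3c,\ \ \nu=\omega^2;\qquad\qquad
\text{(II)}\quad R=\lceil7c\log_2(c\rho/\gamma)\rceil,\ \ \nu=\omega .
\]
In both, $R$ and $\beta$ are independent of $n$ and $\Sigma$, and $1/\theta\le J\,Z^{\mathcal O(1)}$.

\subsubsection{Streaming the pairs}

Let $\mathcal F$ consist of all sums of at most $J$ statistics of a common graph that are bounded by $1$ everywhere, including the empty sum. There are at most $n(n+1)^J$ graphs, each with at most $2Jk^{h'+2}$ statistics. Thus $|\mathcal F|\le F:=n(n+1)^J(1+2Jk^{h'+2})^J$. Set
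\begin{equation}\label{eq:m}
m=\bigl\lceil 8\theta^{-2}\ln(16F^2/\delta)\bigr\rceil\le J^3\log(J/\delta)\,Z^{\mathcal O(1)}.
\end{equation}

We index the stream cyclically, so $\sigma_{T+1}=\sigma_1$ and $s_{T+1}=s_1$. The learner keeps $\sigma_1$ and $m$ independent reservoir slots. At time $t$ each slot replaces its index by $t$ with probability $1/t$. It then stores $\sigma_t$ and, on arrival, $\sigma_{t+1}$. All stored strings are cut to $\Lambda$ symbols, so the memory is $\mathcal O(m\Lambda\log k+\log T)$ bits. After the pass, the indices $t_1,\dots,t_m$ are independent and uniform on $\{1,\dots,T\}$. They define the symmetric bilinear form
\[
\hat B(f,g)=\frac1{2m}\sum_{j=1}^m\bigl(f(\sigma_{t_j})g(\sigma_{t_j+1})+g(\sigma_{t_j})f(\sigma_{t_j+1})\bigr).
\]
For $f\in\mathcal F$ we define the weight $\psi(f)=\bigl(\hat B(f,f)^{1/2}+2\theta\bigr)^{1/2}$.

\subsubsection{Refinement routine}

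A \emph{pivot} is a difference $g=g^+-g^-$ of two members of $\mathcal F$, with weight $\psi(g)=\psi(g^+)+\psi(g^-)\le3$. An \emph{answer} for $g$ is a number $y\in[-1,1]$. It is \emph{correct} if $|y-A(g)|\le\beta$.

Suppose we have pivots $g_1,\dots,g_j$ with $j<R$, and a vector $y$ of answers. Let $\hat b(f)=(\hat B(f,g_i))_{i\le j}$ and $\hat W=\nu^2I+(\hat B(g_i,g_{i'}))_{i,i'\le j}$. Define
\begin{equation}\label{eq:estimator}
\begin{aligned}
\hat C(f,f')&=\hat B(f,f')-\hat b(f)^\top\hat W^{-1}\hat b(f'),\qquad p(f)=\hat b(f)^\top\hat W^{-1}y,\\
r(f)&=K\bigl(\hat C(f,f)+\Delta\psi(f)^2\bigr)^{1/2}+\Delta\psi(f).
\end{aligned}
\end{equation}
For $j=0$ the terms containing $\hat W$ are zero. We abort if an inverse or a square root is undefined.

\paragraph{Algorithm 2 (Refinement routine).} Start without pivots and perform at most $R$ rounds of the following steps.
\begin{enumerate}
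\item Run Algorithm~1 from scratch with the estimator~\eqref{eq:estimator}. If it returns a PDFA, output it and stop.
\item Otherwise it returns statistics $(f_i)$. Form the candidates $g^{(i)}=\sum_{i'}\operatorname{sign}(\hat C(f_i,f_{i'}))f_{i'}$. Append to the pivots the first candidate that maximizes $\hat C(g^{(i)},g^{(i)})$.
\item Unless this is round $R$, request an answer for the new pivot.
\end{enumerate}
The routine requests at most $R-1$ answers and is deterministic given the reservoir and the answers. Its run-time is polynomial in $J$, $Z$ and $\log(1/\delta)$.

\section{Analysis}\label{sec:analysis}

\subsection{PAC learning from switching streams}

We call a hypothesis $H$ \emph{$\epsilon$-accurate} if $L_1(H,A)=\sum_\sigma|H(\sigma)-A(\sigma)|\le\epsilon$. In Sections~\ref{sec:reservoir} to~\ref{sec:efficient}, unless stated otherwise, the stream is $(c,\kappa)$-persistent with $T\ge m$, and $A$ is an admissible source of share at least $w$. We first analyze the reservoir, then the error bars and signatures, and then the construction of the automaton.

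\subsection{Analysis of the reservoir}\label{sec:reservoir}

The expectation of $\hat B(f,g)$ is
\[
B(f,g)=\frac1{2T}\sum_{t=1}^T\bigl(P_{s_t}(f)P_{s_{t+1}}(g)+P_{s_t}(g)P_{s_{t+1}}(f)\bigr).
\]
Almost half of the pairs may straddle a switch. Nevertheless, $B$ is positive semidefinite and controls the target.

\begin{customlemma}\label{lem:geometry}
There is a linear map $X$ from bounded functions to $\mathbb R^c$ with $B(f,g)=\langle X(f),X(g)\rangle$ and $\|X(f)\|\le\max_s|P_s(f)|$. There is also a vector $z$ with $\|z\|\le\rho$ and $A(f)=\langle z,X(f)\rangle$ for all bounded $f$.
\end{customlemma}

\begin{proof}
Discard unused sources; the vectors below can be padded with zeros. Let $M$ be the symmetric matrix of the quadratic form $v\mapsto\frac1T\sum_t v_{s_t}v_{s_{t+1}}$. In cyclic order, source $s$ is entered and left equally often, say $d_s$ times each, and $d_s$ is at most its number of runs. Applying $v_sv_{s'}\ge-(v_s^2+v_{s'}^2)/2$ at every switch gives
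\[
v^\top Mv\ge\frac1T\sum_s(T_s-2d_s)v_s^2\ge\kappa\sum_s\frac{T_s}Tv_s^2 .
\]
So $M$ is positive definite. Put $X(f)=M^{1/2}(P_s(f))_s$. Then $B(f,g)=\langle X(f),X(g)\rangle$, and $B(f,f)\le\max_sP_s(f)^2$ by the definition of $B$. If $A=P_s$, let $z$ be column $s$ of $M^{-1/2}$. Then $\langle z,X(f)\rangle=A(f)$. Inversion reverses the order of positive definite matrices, so $\|z\|^2=(M^{-1})_{ss}\le T/(\kappa T_s)\le\rho^2$.
\end{proof}

\begin{customlemma}\label{lem:concentration}
With probability at least $1-\delta/2$,
\begin{equation}\label{eq:good}
\bigl|\hat B(f,g)^{1/2}-B(f,g)^{1/2}\bigr|\le\theta\qquad\text{for all }f,g\in\mathcal F.
\end{equation}
On this event, if each of $f,g$ is a member of $\mathcal F$ or a pivot, then
\begin{equation}\label{eq:weighted}
|B(f,g)|,\ |\hat B(f,g)|\le\psi(f)\psi(g),\qquad|\hat B(f,g)-B(f,g)|\le2\theta\,\psi(f)\psi(g).
\end{equation}
Moreover, on this event every obstruction satisfies $\sum_i\psi(f_i)\le2\sqrt{cJ}$.
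\end{customlemma}

\begin{proof}
Let $Y$ be a sum of independent $[0,1]$-valued variables with mean $\bar y$. The Chernoff bound for the tail beyond $y$, on either side of the mean, is $\exp(-(y\ln(y/\bar y)-y+\bar y))$. Since $y\ln(y/\bar y)\ge2y-2\sqrt{y\bar y}$, it implies
\begin{equation}\label{eq:chernoff}
\Pr\bigl(|\sqrt Y-\sqrt{\bar y}|>a\bigr)\le2e^{-a^2}.
\end{equation}
Take $a^2=\ln(16F^2/\delta)$ and fix $f,g\in\mathcal F$. Let $Y_t=\frac12(f(\sigma_t)g(\sigma_{t+1})+g(\sigma_t)f(\sigma_{t+1}))$ and $\bar B=\frac1T\sum_tY_t$. The edges of a cycle split into three matchings, and within each matching the $Y_t$ are independent. Apply~\eqref{eq:chernoff} to the three partial sums and use the triangle inequality in $\mathbb R^3$. This gives $|\bar B^{1/2}-B(f,g)^{1/2}|\le a\sqrt{3/T}$, except with probability $6e^{-a^2}$. Given the stream, the $Y_{t_j}$ are independent with mean $\bar B$. Hence $|\hat B(f,g)^{1/2}-\bar B^{1/2}|\le a/\sqrt m$, except with probability $2e^{-a^2}$. As $T\ge m$ and $(1+\sqrt3)a/\sqrt m\le\theta$, a union bound over $f,g$ proves~\eqref{eq:good}.

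Assume~\eqref{eq:good}. For $f\in\mathcal F$ it gives $\|X(f)\|+\theta\le\psi(f)^2\le\|X(f)\|+3\theta$. For $f,g\in\mathcal F$, two applications of Cauchy--Schwarz show that $B(f,g)^{1/2}$ and $\hat B(f,g)^{1/2}$ are both at most
\[
\sqrt{\|X(f)\|\,\|X(g)\|}+\theta\le\sqrt{(\|X(f)\|+\theta)(\|X(g)\|+\theta)}\le\psi(f)\psi(g).
\]
Both $B(f,g)$ and $\hat B(f,g)$ lie in $[0,1]$, so they are at most their square roots. This proves the first part of~\eqref{eq:weighted}, and factoring a difference of squares proves the second. Bilinearity extends both to pivots.

Finally, an obstruction has $\sum_i\|X(f_i)\|\le\sum_s\sum_iP_s(f_i)\le c$. Hence $\sum_i\psi(f_i)^2\le c+3J\theta\le4c$, and Cauchy--Schwarz gives the last claim.
\end{proof}

The event~\eqref{eq:good} depends neither on the choice of target nor on the answers. We may therefore reuse the reservoir for all adaptively chosen graphs and pivots.

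\subsection{Bounding the estimates and the merge test}

Fix a round with pivots $g_1,\dots,g_j$. Define $b,W,C$ like $\hat b,\hat W,\hat C$, with $B$ in place of $\hat B$. Let $\mathbf X$ be the matrix with columns $X(g_1),\dots,X(g_j)$, and put
\[
V=\nu^2I+\mathbf X\mathbf X^\top,\qquad\phi(f)=\nu V^{-1/2}X(f).
\]
The identity $I-\mathbf X(\nu^2I+\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top=\nu^2V^{-1}$ shows that $C(f,f')=\langle\phi(f),\phi(f')\rangle$.

\begin{customlemma}\label{lem:estimator}
Assume~\eqref{eq:good}. Then the quantities in~\eqref{eq:estimator} are well defined. For statistics or pivots $f,f'$,
\begin{equation}\label{eq:perturbation}
|\hat C(f,f')-C(f,f')|\le\Delta\psi(f)\psi(f'),
\end{equation}
and for every statistic $f$,
\begin{equation}\label{eq:radius}
r(f)\le K\bigl(\|\phi(f)\|+3\sqrt\Delta\,\psi(f)\bigr).
\end{equation}
If all answers so far are correct, the estimator is valid for $A$.
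\end{customlemma}

\begin{proof}
Pivots have weight at most $3$, so~\eqref{eq:weighted} gives
\[
\|b(f)\|,\|\hat b(f)\|\le3\sqrt R\,\psi(f),\qquad
\|\hat b(f)-b(f)\|\le6\theta\sqrt R\,\psi(f),\qquad
\|\hat W-W\|\le18R\theta\le\frac{\nu^2}2 .
\]
Since $W\succeq\nu^2I$, we have $\|\hat W^{-1}\|\le2/\nu^2$ and $\|\hat W^{-1}-W^{-1}\|\le36R\theta/\nu^4$. Replacing the estimated factors one at a time yields
\[
|\hat C(f,f')-C(f,f')|\le\theta\Bigl(2+\frac{72R}{\nu^2}+\frac{324R^2}{\nu^4}\Bigr)\psi(f)\psi(f')\le\Delta\psi(f)\psi(f').
\]
Thus the radicand in~\eqref{eq:estimator} lies between $\|\phi(f)\|^2$ and $\|\phi(f)\|^2+2\Delta\psi(f)^2$. As $K\ge1$ and $\Delta\le1$, this proves~\eqref{eq:radius}.

Let $\alpha=W^{-1}b(f)$. The same bounds and $\|y\|\le\sqrt R$ give
\[
|p(f)-\alpha^\top y|\le\theta\Bigl(\frac{12R}{\nu^2}+\frac{108R^2}{\nu^4}\Bigr)\psi(f)\le\Delta\psi(f).
\]
By Lemma~\ref{lem:geometry},
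\[
A(f)-\alpha^\top y=\langle z,X(f)-\mathbf X\alpha\rangle+\sum_{i\le j}\alpha_i\bigl(A(g_i)-y_i\bigr).
\]
Expanding the square shows that $\|X(f)-\mathbf X\alpha\|^2+\nu^2\|\alpha\|^2=C(f,f)$. With correct answers we obtain
\[
|A(f)-\alpha^\top y|\le\rho\|X(f)-\mathbf X\alpha\|+\rho\nu\sqrt j\,\|\alpha\|\le\rho\sqrt{1+j}\,\|\phi(f)\|\le K\|\phi(f)\|.
\]
Hence $|A(f)-p(f)|\le K\|\phi(f)\|+\Delta\psi(f)\le r(f)$.
\end{proof}

We turn to the signatures. A graph is \emph{faithful} if there is an injective map $\pi$ from its states to those of $A$ that sends the root to $q_0$ and respects all defined transitions. Put $q_e=q_0$ for the root and $q_e=\tau(\pi(u),a)$ for $e=(u,a)$. Whether reading stops at $e$ is determined by the symbols read up to that point, and at that point $A$ is in state $q_e$. Therefore
\begin{equation}\label{eq:markov}
A(f_{e,x})=A(f_{e,\zeta})\,D_{q_e}[x].
\end{equation}

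\begin{customlemma}\label{lem:signature}
Let $e$ be an entry of a faithful graph, and let the estimator be valid. The signature computation keeps at most $h'$ nonempty words. If $e$ is not blocked, then $|S(x)-D_{q_e}[x]|\le\mu/5$ for every word $x$. If $e$ is blocked with witness $f$, then $A(f_{e,\zeta})\le41\,r(f)/\mu$.
\end{customlemma}

\begin{proof}
For each word $x$ evaluated without blocking, \eqref{eq:markov} gives
\[
\Bigl|\frac{p(f_{e,x})}{p_0}-D_{q_e}[x]\Bigr|\le\frac{r(f_{e,x})+r(f_{e,\zeta})}{p_0}\le\frac\mu{20}.
\]
A kept word thus has probability at least $\mu/8-\mu/20\ge\mu/16$. The sum of $D_{q_e}[x]$ over all nonempty words is the expected length, which is at most $L$. So at most $16L/\mu$ nonempty words are kept.

If $e$ is not blocked, every word that is not kept has a prefix that was evaluated and rejected. Its probability is then at most $\mu/8+\mu/20<\mu/5$. This proves the second claim.

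If the witness is $f=f_{e,\zeta}$, then $A(f)\le p_0+r(f)\le41\,r(f)/\mu$. For any other witness $f$, the statistic $f_{e,\zeta}$ did not block, and so $A(f_{e,\zeta})\le41p_0/40\le41\,r(f)/\mu$.
\end{proof}

\subsection{Bounds on the construction of the automaton}

The next lemma makes no assumption on the size of the error bars. Its threshold $\gamma$ does not depend on $n$ or $\Sigma$.

\begin{customlemma}\label{lem:merge}
With a valid estimator, Algorithm~1 returns either an obstruction or an $\epsilon$-accurate PDFA with at most $n$ states.
\end{customlemma}

\begin{proof}
If the root is blocked, Lemma~\ref{lem:signature} shows that its witness has error bar at least $\mu/41\ge\gamma$, so it forms an obstruction. Otherwise the initial graph is faithful. By Lemma~\ref{lem:signature}, two signatures of the same target state differ by at most $2\mu/5$, while signatures of different target states differ by at least $3\mu/5$. By induction, every decision in step~2 keeps the graph faithful, and the routine does not abort.

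The reading of a string stops at no more than one undefined transition, and $\sum_{u,a}N_{u,a}\le h$. Hence a family returned in step~3 or~4 satisfies~\eqref{eq:obstruction}.

Suppose that step~5 is reached. By Lemma~\ref{lem:signature}, a string from $A$ stops at an undefined transition with probability at most $41\gamma/\mu$. It is longer than $h$ with probability at most $L/h$. Write $N_u=\sum_aN_{u,a}$, $\hat N_u=\sum_a\hat N_{u,a}$ and $\lambda_u=\lambda(\pi(u),\cdot)$. Faithfulness gives $A(N_{u,a})=A(N_u)\lambda_u(a)$, so
\[
A(N_u)\|\hat\lambda_u-\lambda_u\|_1\le|A(N_u)-\hat N_u|+\sum_a|\hat N_{u,a}-A(N_{u,a})|\le2\sum_a|\hat N_{u,a}-A(N_{u,a})|.
\]
By validity and step~4, the right-hand sides sum to at most $2h\gamma$. The emission distribution $\lambda^H_u$ of $H$ is within total variation $\gamma$ of $\hat\lambda_u$, and $\sum_uA(N_u)\le h$. Consequently
\[
\sum_uA(N_u)\,\tfrac12\|\lambda^H_u-\lambda_u\|_1\le2h\gamma .
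\]
Now generate strings from $A$ and $H$ together. Couple each pair of symbols maximally for as long as the strings agree and reading has not stopped. The last display bounds the probability of a disagreement during this period. Without a disagreement, the strings are equal unless reading stops before $\xi$. Hence
\[
\tfrac12L_1(H,A)\le2h\gamma+\frac{41\gamma}\mu+\frac Lh\le\frac\epsilon4+\frac\epsilon8+\frac\epsilon8 .
\]
\end{proof}

An obstruction may consist of many statistics, each with a tiny error bar. Because their vectors $\phi(f_i)$ lie in $\mathbb R^c$, one of the signed sums formed by Algorithm~2 is long.

\begin{customlemma}\label{lem:pivot}
Assume~\eqref{eq:good}. If a round produces an obstruction, then the pivot $g$ chosen in that round satisfies $\|\phi(g)\|\ge\omega$, where $\phi$ is defined by the earlier pivots.
\end{customlemma}

\begin{proof}
Write $\phi_i=\phi(f_i)$, $U=\sum_i\|\phi_i\|$ and $\Psi=\sum_i\psi(f_i)$. Lemma~\ref{lem:concentration} gives $\sqrt\Delta\,\Psi\le\omega/2$. By~\eqref{eq:obstruction} and~\eqref{eq:radius},
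\[
U\ge\gamma/K-3\sqrt\Delta\,\Psi\ge4c\omega-\tfrac32\omega\ge2c\omega .
\]
Next we use the trace argument behind the bound of \citet{welch}. The $c\times c$ matrix $\Phi=\sum_{i:\phi_i\ne0}\phi_i\phi_i^\top/\|\phi_i\|$ is positive semidefinite with trace $U$. Thus, summing over nonzero vectors,
\[
\frac{U^2}c\le\operatorname{tr}\Phi^2=\sum_{i,i'}\frac{\langle\phi_i,\phi_{i'}\rangle^2}{\|\phi_i\|\|\phi_{i'}\|}\le\sum_{i,i'}|\langle\phi_i,\phi_{i'}\rangle| .
\]
By~\eqref{eq:perturbation}, $\operatorname{sign}(\hat C(f_i,f_{i'}))\langle\phi_i,\phi_{i'}\rangle\ge|\langle\phi_i,\phi_{i'}\rangle|-2\Delta\psi(f_i)\psi(f_{i'})$. Summing over $i,i'$ gives
\[
U\max_i\|\phi(g^{(i)})\|\ge\sum_i\langle\phi_i,\phi(g^{(i)})\rangle\ge\frac{U^2}c-2\Delta\Psi^2\ge\frac{U^2}c-\frac{\omega^2}2 .
\]
So some candidate has $\|\phi(g^{(i)})\|\ge7\omega/4$. By~\eqref{eq:perturbation}, $\hat C$ estimates the squared norm of each candidate to within $9\Delta$. The chosen pivot therefore has $\|\phi(g)\|^2\ge\frac{49}{16}\omega^2-18\Delta\ge\omega^2$.
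\end{proof}

\begin{customtheorem}[Few coarse answers suffice]\label{thm:rounds}
Assume~\eqref{eq:good}. In both settings (I) and (II), if all answers are correct, then Algorithm~2 outputs an $\epsilon$-accurate PDFA with at most $n$ states.
\end{customtheorem}

\begin{proof}
By Lemmas~\ref{lem:estimator} and~\ref{lem:merge}, each round yields such a PDFA or an obstruction. Suppose that all $R$ rounds yield obstructions. Appending a pivot $g$ multiplies $\det V$ by
\[
1+X(g)^\top V^{-1}X(g)=1+\|\phi(g)\|^2/\nu^2\ge1+\omega^2/\nu^2 ,
\]
by Lemma~\ref{lem:pivot}. It raises the trace of $V$ by $\|X(g)\|^2\le1$. Initially $V=\nu^2I$. The inequality of arithmetic and geometric means, applied to the final eigenvalues, gives
\begin{equation}\label{eq:determinant}
\Bigl(1+\frac{\omega^2}{\nu^2}\Bigr)^R\le\Bigl(1+\frac R{c\nu^2}\Bigr)^c .
\end{equation}
In setting (I) this says $(1+\omega^{-2})^3\le1+3\omega^{-4}$, which is false. In setting (II) put $Y=c\rho/\gamma\ge400$. Then $R\le cY$, so $1+R/(c\nu^2)=1+16c\rho^2R^2/\gamma^2\le1+16cY^4\le Y^6$. The left side of~\eqref{eq:determinant} is $2^R\ge Y^{7c}$, again a contradiction.
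\end{proof}

We can now prove the main theorem.

\begin{customtheorem}[PAC learning from switching streams]\label{thm:main}
There are a one-pass learner and a number $m\le(n|\Sigma|)^3\log(n|\Sigma|/\delta)\,Z^{\mathcal O(1)}$, with $Z$ as in~\eqref{eq:Z}, such that the following holds on every $(c,\kappa)$-persistent stream of length $T\ge m$.
\begin{enumerate}
\item[(a)] The learner computes a list of $Z^{\mathcal O(c)}$ PDFA with at most $n$ states each. With probability at least $1-\delta$, for every admissible source $A$ of share at least $w$, the list contains an $H$ with $L_1(H,A)\le\epsilon$.
\item[(b)] Given a probe of
\[
\ell=\mathcal O\Bigl(\frac{c\log Z+\log(1/\delta)}{\epsilon^2}\Bigr)
\]
strings from such a source $A$, it returns one PDFA $H$ such that $L_1(H,A)\le\epsilon$ with probability at least $1-\delta$.
\end{enumerate}
During the pass it stores a counter and $\mathcal O(m)$ words of length $\mathcal O(L/\epsilon+L/\mu)$, and spends polynomial time per string. Afterwards it takes time $Z^{\mathcal O(c)}\operatorname{poly}(n,|\Sigma|,\log(1/\delta))$.
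\end{customtheorem}

\begin{proof}
Use setting (I) with $\epsilon'=\epsilon/12$ in place of $\epsilon$. Then $\beta=\gamma^2/(48c^3\rho)$. Run Algorithm~2 on every sequence of $R-1$ answers from the grid $\beta\mathbb Z\cap[-1,1]$, and list the automata that it outputs. There are at most $N=(3/\beta)^{3c}=Z^{\mathcal O(c)}$ of them. For any source $A$, one of these sequences is correct: answer each successive pivot $g$ by rounding $A(g)$ towards zero to the grid. Lemma~\ref{lem:concentration} and Theorem~\ref{thm:rounds} now prove (a), with accuracy $\epsilon'$ and failure probability $\delta/2$.

For (b) we use minimum distance selection. Let $H_*$ be an $\epsilon'$-accurate member of the list, and cut all strings to their first $h$ symbols. For each ordered pair $(H_i,H_j)$ from the list, consider the set $E$ of cut strings that are more likely under $H_i$ than under $H_j$. Estimate the probability of every such set under $A$ from the probe, and under every listed automaton by simulation. By Hoeffding's inequality, $\mathcal O(\log(N/\delta)/\epsilon^2)$ strings per distribution make all estimates accurate to $\epsilon'$, except with probability $\delta/2$. Return the $H$ that minimizes the largest estimated value of $|H(E)-A(E)|$.

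This score is at most $5\epsilon'/2$ for $H_*$. Hence $|H(E)-A(E)|\le9\epsilon'/2$ for all these sets. The set belonging to $(H,H_*)$ then shows that the cut versions of $H$ and $H_*$ are within total variation $5\epsilon'$. So the cut versions of $H$ and $A$ are within $11\epsilon'/2$. Two strings that agree after cutting are equal unless the one from $A$ is longer than $h$, which has probability at most $\epsilon'/8$. Therefore $L_1(H,A)\le12\epsilon'=\epsilon$. The resource bounds follow from Section~\ref{sec:method} and the size of the list.
\end{proof}

\subsection{Making the learner polynomial in the number of sources}\label{sec:efficient}

The exponential dependence on $c$ comes from enumerating the answers. With a longer probe we can measure them instead.

\begin{customtheorem}\label{thm:efficient}
The conclusion of Theorem~\ref{thm:main}(b) can be achieved, with stream length and memory bounds of the same form, in time polynomial in $n$, $|\Sigma|$, $L$, $c$, $1/\mu$, $1/\epsilon$, $1/\kappa$, $1/w$ and $\log(1/\delta)$, using a probe of
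\[
\ell=\mathcal O\Bigl(c^4\Bigl(\frac1{\epsilon^2\mu^2}+\frac{L^2}{\epsilon^4}\Bigr)\log^2Z\,\log\frac Z\delta\Bigr)
\]
strings.
\end{customtheorem}

\begin{proof}
Use setting (II), where $R=\mathcal O(c\log Z)$ and $\beta=\gamma/(4c\sqrt R)$. Run Algorithm~2 once. Answer each pivot with its average over $\lceil2\beta^{-2}\ln(4R/\delta)\rceil$ unused probe strings. The pivot takes values in $[-1,1]$ and is chosen independently of these strings. By Hoeffding's inequality each answer is incorrect with probability at most $\delta/(2R)$. Lemma~\ref{lem:concentration} and Theorem~\ref{thm:rounds} give success probability at least $1-\delta$. The number of probe strings is $\mathcal O(c^2R^2\gamma^{-2}\log(R/\delta))$, and $1/\gamma=\mathcal O(1/(\epsilon\mu)+L/\epsilon^2)$.
\end{proof}

An i.i.d.\ stream of at least four strings is $(1,1/2)$-persistent, and its continuation is a probe. Theorem~\ref{thm:efficient} therefore contains the stationary PAC guarantee, with polynomial run-time. On a switching stream, the most recent strings can serve as the probe.

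\begin{customcorollary}[Cost of a switch]\label{cor:track}
Let $\epsilon\le1/2$. Suppose that all $c$ sources are admissible and that the stream has $S_T$ runs, all but possibly the last of length at least three. Take $m$ and $\ell$ from Theorem~\ref{thm:main} or~\ref{thm:efficient} with $\kappa=1/3$, $w=\epsilon/c$ and $\delta=\epsilon$. Without knowing the switching times, a one-pass learner can output a PDFA $H_t$ after every string so that
\[
\mathbb E\sum_{t=1}^TL_1(H_t,P_{s_t})\le5\epsilon T+2(m+\ell)+2(\ell+2)S_T .
\]
\end{customcorollary}

\begin{proof}
Keep the last $\ell$ strings as the probe, and feed the earlier ones to the reservoir. Output an arbitrary PDFA whenever the learner returns none. The guarantee applies at time $t$ if $t-\ell\ge m$, if $s_{t-\ell-2}=\dots=s_t$, and if $s_t$ has share at least $w$ among the first $t-\ell$ strings. Indeed, the second condition ensures that all runs in this prefix have length at least three. At such a time the expected error is at most $\epsilon+2\delta=3\epsilon$.

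The first condition fails at most $m+\ell$ times, and the second at most $\ell+2$ times per run. If only the third fails, then string $t-\ell$ is among the first $wT$ strings of its source. This happens at most $cwT=\epsilon T$ times. Each exceptional time contributes at most $2$.
\end{proof}

The quantities $n$ and $|\Sigma|$ enter this bound only through $m$, which is paid once.

\subsection{Lower bounds}\label{sec:lower}

The lower bounds hold for learners with unlimited time and memory, and already for two-state targets. Let $0<\epsilon\le1/16$ and $\Sigma=\{1,\dots,d\}\times\{\pm1\}$. For $v\in\{\pm1\}^d$, let $A_v$ emit the symbol $(i,b)$ with probability $(1+8\epsilon bv_i)/(2d)$ and then emit $\xi$. It is admissible with $n=L=2$ and $\mu=1$. Let $A_0$ be the corresponding automaton with a uniform first symbol.

\begin{customlemma}\label{lem:blind}
Let $v$ be uniform, and suppose that the stream is independent of $v$. A list of size at most $N$ that contains an $\epsilon$-accurate hypothesis for $A_v$ with probability at least $1/10$ has $N\ge e^{d/4}/10$. Returning a single such hypothesis with probability at least $1/10$ requires a probe of length $\ell\ge(d/40-\ln2)/(64\epsilon^2)$.
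\end{customlemma}

\begin{proof}
If $v$ and $v'$ differ in $j$ coordinates, then $L_1(A_v,A_{v'})=16\epsilon j/d$. So the vectors for which a fixed hypothesis is $\epsilon$-accurate lie in a Hamming ball of radius $d/8$. By Hoeffding's inequality they form a fraction of at most $e^{-9d/32}\le e^{-d/4}$ of all vectors. A union bound proves the first claim.

For the second claim, replace the probe by strings from $A_0$. The output is then independent of $v$, so the success probability is at most $e^{-d/4}$. The relative entropy of the original experiment with respect to this one is at most $\ell\,\chi^2(A_v\|A_0)=64\epsilon^2\ell$. Data processing, applied to the indicator of success, bounds it below by $\frac1{10}\cdot\frac d4-\ln2$.
\end{proof}

In particular, a learner that discards its past at a switch needs $\Omega(|\Sigma|/\epsilon^2)$ strings to recover. No such learner can match the recovery time in Corollary~\ref{cor:track} on large alphabets.

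\begin{customtheorem}\label{thm:lower}
Let $n=L=2$, $\mu=1$ and $\epsilon\le1/16$. Consider learners that succeed with probability at least $1/2$ on all sufficiently long streams of the following kinds, in which all sources are admissible.
\begin{enumerate}
\item[(i)] There are two sources, each with share at least $1/3$ and mean run length at least two. For large even $|\Sigma|$, a list must have size $2^{\Omega(|\Sigma|)}$, and a single hypothesis needs a probe of length $\Omega(|\Sigma|/\epsilon^2)$.
\item[(ii)] There are $c$ sources, all runs have length at least three, and the target has share at least $1/(2c)$. For $c=|\Sigma|$ a large power of two, a list must have size $2^{\Omega(c)}$, and a single hypothesis needs a probe of length $\Omega(c/\epsilon^2)$.
\end{enumerate}
\end{customtheorem}

\begin{proof}
In both parts the target is $A_v$ for a uniform $v$, and the schedule is drawn independently of $v$.

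(i) Take independent uniform signs $s_t$, and draw $\sigma_t$ from $A_{s_tv}$. For every $v$, the stream is i.i.d.\ from $A_0$. Put $Y=\sum_{t\le T}s_t$ and $Y'=\sum_{t<T}s_ts_{t+1}$. Each source occurs at least $(T-|Y|)/2$ times. There are $(T-1-Y')/2$ switches, so each source has at most $(T+3-Y')/4$ runs. Both mean run lengths are thus at least two whenever $Y'\ge|Y|+3$. By the central limit theorem for $1$-dependent sequences, $(Y,Y')/\sqrt T$ converges in law to a pair of independent standard normal variables. The probability of this event therefore tends to $1/4$, while both shares tend to $1/2$. For large $T$ the learner succeeds with overall probability at least $1/10$, and Lemma~\ref{lem:blind} applies with $d=|\Sigma|/2$.

(ii) Let $d=c/2$, and take a Hadamard matrix of order $d$ whose first row is all ones. Let $\mathcal U_v$ consist of the coordinatewise products of $v$ with the rows, together with their negatives. The sources are the $c$ automata $A_u$ with $u\in\mathcal U_v$, and they include $A_v$. Divide the stream into blocks of three strings, and choose an independent uniform $u\in\mathcal U_v$ for each block. The probability of any outcome of a block is a polynomial of degree at most three in $u$. The odd moments of $u$ vanish by symmetry, and $\mathbb E[uu^\top]=I$ by orthogonality. Hence the law of the stream does not depend on $v$. All runs have length at least three, and the share of $A_v$ tends to $1/c$. Lemma~\ref{lem:blind} applies again.
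\end{proof}

Part (i) shows that the conclusions of Theorems~\ref{thm:main} and~\ref{thm:efficient} cannot be extended to $\kappa=0$, since list size and probe length would have to depend on $\Sigma$. In part (ii) we have $\log Z=\mathcal O(\log(c/\epsilon))$. For constant $\delta$, the probe length and the logarithm of the list size in Theorem~\ref{thm:main} are thus optimal up to this factor.

\section{Discussion and conclusion}\label{sec:discussion}

We have shown that PAC learning a distinguishable PDFA does not require a stationary stream, or even a stationary stretch whose length grows with the number of states or the alphabet. It is enough that the stream moves among a bounded number of sources whose mean run lengths stay above two. The error can be made arbitrarily small even when most strings come from arbitrary other sources.

The result has limitations. The schedule may not react to the strings, and the strings must be independent given the schedule. Our stream length is cubic in $n|\Sigma|$ up to a logarithm, compared with the fourth power that results from the batch size and iteration bound of \citet{bv}. However, our powers of $L$, $1/\epsilon$ and $1/\mu$ are large, and we do not claim the best rates for stationary streams. We have not evaluated the learner experimentally. It remains open whether the near-optimal probe length of Theorem~\ref{thm:main} can be combined with the fully polynomial run-time of Theorem~\ref{thm:efficient}.

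\begin{thebibliography}{99}

\bibitem[Balle et~al.(2012)]{balle2012}
B.~Balle, J.~Castro, and R.~Gavald\`a. Bootstrapping and learning PDFA in data streams. In \emph{ICGI}, PMLR 21:34--48, 2012.

\bibitem[Balle et~al.(2014)]{balle2014}
B.~Balle, J.~Castro, and R.~Gavald\`a. Adaptively learning probabilistic deterministic automata from data streams. \emph{Machine Learning}, 96, 2014.

\bibitem[Baumgartner and Verwer(2026)]{bv}
R.~Baumgartner and S.~Verwer. PAC learning PDFA from data streams. arXiv:2604.02244, 2026.

\bibitem[Clark and Thollard(2004)]{clark}
A.~Clark and F.~Thollard. PAC-learnability of probabilistic deterministic finite state automata. \emph{Journal of Machine Learning Research}, 5:473--497, 2004.

\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~Hayes, and S.~Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem[Devroye and Lugosi(2001)]{devroye}
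L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Hsu et~al.(2012)]{hsu}
D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78, 2012.

\bibitem[Kausik et~al.(2023)]{kausik}
C.~Kausik, K.~Tan, and A.~Tewari. Learning mixtures of Markov chains and MDPs. In \emph{ICML}, 2023. arXiv:2211.09403.

\bibitem[Kearns(1998)]{kearns1998}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.

\bibitem[Kearns et~al.(1994)]{kearns1994}
M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. On the learnability of discrete distributions. In \emph{STOC}, 1994.

\bibitem[Kong et~al.(2020)]{kong}
W.~Kong, R.~Somani, Z.~Song, S.~Kakade, and S.~Oh. Meta-learning for mixed linear regression. In \emph{ICML}, 2020. arXiv:2002.08936.

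\bibitem[Li et~al.(2015)]{li}
J.~Li, Y.~Rabani, L.~Schulman, and C.~Swamy. Learning arbitrary statistical mixtures of discrete distributions. In \emph{STOC}, 2015. arXiv:1504.02526.

\bibitem[Palmer and Goldberg(2007)]{palmer}
N.~Palmer and P.~Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. \emph{Theoretical Computer Science}, 387, 2007.

\bibitem[Rabani et~al.(2014)]{rabani}
Y.~Rabani, L.~Schulman, and C.~Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In \emph{ITCS}, 2014. arXiv:1212.1527.

\bibitem[Ron et~al.(1998)]{ron}
D.~Ron, Y.~Singer, and N.~Tishby. On the learnability and usage of acyclic probabilistic finite automata. \emph{Journal of Computer and System Sciences}, 56, 1998.

\bibitem[Strehl and Littman(2007)]{strehl}
A.~Strehl and M.~Littman. Online linear regression and its application to model-based reinforcement learning. In \emph{NIPS}, 2007.

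\bibitem[Vitter(1985)]{vitter}
J.~Vitter. Random sampling with a reservoir. \emph{ACM Transactions on Mathematical Software}, 11, 1985.

\bibitem[Welch(1974)]{welch}
L.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20, 1974.

\end{thebibliography}

\end{document}
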